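\documentclass[twoside,11pt]{article}

\usepackage{jmlr2e}
\usepackage{amsmath}

\newcommand{\bV}{\mathbf{V}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\ShortHeadings{Shapley Value and the Markov Boundary under Collinearity}{}
\firstpageno{1}

\begin{document}

\title{How Far Can a Redundant Variable's Shapley Value Exceed That of the Whole Markov Boundary?\\ The Sharp Exponent Is $1/\sqrt2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\editor{}

\maketitle

\begin{abstract}
Shapley values are widely used to rank the variables of a predictive model. Ma and Tourani (2020)
showed by an example that one redundant variable can receive a larger Shapley value than all members
of the target's Markov boundary together. We determine how large this effect can be in linear
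Gaussian Bayesian networks, with $R^2$ as the performance metric. Let $\kappa$ be the condition number
of the predictors' correlation matrix. We prove that no variable receives more than
$8\kappa^{1/\sqrt2}$ times the total Shapley value of the Markov boundary, whatever the graph and
the number of variables. We also prove that the boundary receives at least a fraction
$\kappa^{-1/\sqrt2-1/4}/36$ of the explained variance. A single family of faithful networks attains
both bounds up to absolute constants, so neither irrational exponent can be improved. In these
networks the favored variable can be taken to be neither a cause nor an effect of the target.
\end{abstract}

\begin{keywords}
Shapley Value, Markov Boundary, Gaussian Bayesian Networks, Collinearity, Variable Importance
\end{keywords}

\section{Introduction}

A predictive model is often reported together with a score for each of its variables. A common choice
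is the Shapley value \citep{shapley1953} of the game in which a set of variables is paid its
predictive performance. For linear regression and $R^2$ this is the LMG measure
\citep{lindeman1980,gromping2007}. The Markov boundary of the target is the smallest set of variables
that achieves the best possible prediction, so one might expect it to receive most of the credit.

\citet{ma2020} showed that it need not. Their Theorem 8 gives a linear Gaussian network in which a
variable outside the boundary outranks each member. Their Theorem 9 gives a discrete network in which
such a variable outranks the sum of all members, by a factor of about $1.2$. They asked for general
conditions under which this separation between Shapley value and causal structure arises.
\citet{fryer2021} extended both examples by simulation. That a variable with zero regression
coefficient can have positive Shapley value is also well known in sensitivity analysis
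\citep{iooss2019}, and modified indices have been proposed in response to this and related problems
\citep{herin2022,zheng2026,martin2026}. To our knowledge, the worst-case size of the effect has not
been determined. The best bound we know of follows from the submodularity ratio of \citet{das2011}:
no variable receives more than $\kappa$ times the total of the boundary, where $\kappa$ is the
condition number of the predictors' correlation matrix (Appendix C).

We study two questions in the linear Gaussian setting. For a given $\kappa$, by what factor can one
redundant variable exceed the whole Markov boundary? How small can the boundary's share of the
explained variance be? Up to absolute constants, the answers are
$$
\kappa^{1/\sqrt2}=\kappa^{0.707\ldots}
\qquad\text{and}\qquad
\kappa^{-1/\sqrt2-1/4}=\kappa^{-0.957\ldots}.
$$
The number $1/\sqrt2$ comes from a recursion between models that omit different fractions of the
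variables. The matching networks follow this recursion through about $\log\log\kappa$ scales.

Section 2 fixes the setting. Section 3 relates the Shapley summands at different model sizes, derives
the two bounds, and constructs the networks that attain them. Section 4 collects the conclusions and
the remaining questions.

\section{Notations and Definitions}

Standard facts on Gaussian networks and block matrices are stated in Appendices A and B. Sets of
variables are written in bold, and a variable is identified with its index. The predictors are
$\bV=\{V_1,\dots,V_n\}$, and $V$ is the corresponding random vector. The target is $T$. Norms are
Euclidean for vectors and spectral for matrices.

\begin{definition}
Linear Gaussian prediction problem.
The vector $(V,T)$ is centered Gaussian with nonsingular covariance, and
$T=\beta^\top V+\varepsilon$ with $\beta\neq0$ and $\varepsilon$ independent of $V$. We write $\Sigma$
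for the covariance matrix of $V$ and $K=\Sigma^{-1}$. The condition number $\kappa$ is the ratio of
the largest to the smallest eigenvalue of the correlation matrix of $V$.
\end{definition}

The Markov boundary of $T$ is $\bM=\{i:\beta_i\ne0\}$. We call its elements \emph{members} and the
other predictors \emph{redundant}.

\begin{definition}
Shapley value of a predictor.
Let $m(\bS)$ be the population $R^2$ of the regression of $T$ on $\bS$. Then
$$
\phi_i=\sum_{\bS\subseteq\bV-\{i\}}\frac{|\bS|!\,(n-|\bS|-1)!}{n!}\,\bigl[m(\bS\cup\{i\})-m(\bS)\bigr],
\qquad \phi_{\bM}=\sum_{i\in\bM}\phi_i .
$$
\end{definition}

The values $\phi_i$ are nonnegative and sum to $m(\bV)$. It is convenient to index a model by the set
of variables that it omits.

\begin{definition}
Omission game.
For $\bU\subseteq\bV$, let
$$
r(\bU)=\Var(\beta^\top V\mid \bV-\bU)=\beta_{\bU}^\top (K_{\bU\bU})^{-1}\beta_{\bU}.
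$$
Let $\psi_i$ be the Shapley value of $i$ in the game $r$, and let $\Psi=\sum_{i\in\bM}\psi_i$.
\end{definition}

We have $m(\bS)=[r(\bV)-r(\bV-\bS)]/\Var(T)$. The Shapley weights are unchanged by taking complements
in $\bV-\{i\}$, so $\phi_i=\psi_i/\Var(T)$; see also \citet{song2016}. Hence
\begin{equation}\label{eq:dual}
\phi_j/\phi_{\bM}=\psi_j/\Psi,\qquad \phi_{\bM}/m(\bV)=\Psi/r(\bV).
\end{equation}

\begin{definition}
Omission at rate $s$.
Let $\bU_s$ contain each predictor independently with probability $s\in[0,1]$. Put
$$
R(s)=\E\, r(\bU_s),\qquad
f_i(s)=\E\bigl[r(\bU_s\cup\{i\})-r(\bU_s-\{i\})\bigr],\qquad
f(s)=\sum_{i\in\bM}f_i(s).
$$
\end{definition}

The function $R$ is nondecreasing and each $f_i$ is nonnegative. Writing the Shapley weights as beta
integrals gives the formula of \citet{owen1972}:
$$
\psi_i=\int_0^1 f_i(s)\,ds,\qquad \Psi=\int_0^1 f(s)\,ds .
$$
Throughout, $\alpha=1/\sqrt2$ and $\mu=2-2\alpha$. Since $2\alpha^2=1$,
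\begin{equation}\label{eq:exponents}
\alpha\mu=2\alpha-1,\qquad (1+\alpha)\mu=1,\qquad 0<\mu<2/3 .
\end{equation}

\section{Shapley Value, Collinearity, and the Markov Boundary}

Rescaling a variable changes neither $m$ nor $\kappa$. In Sections~\ref{sec:summands}
and~\ref{sec:bounds} we therefore give all predictors a common variance $v$ and scale $T$ so that
\begin{equation}\label{eq:normal}
I\preceq\Sigma\preceq\kappa I,\qquad \Sigma_{ii}=v\in[1,\kappa],\qquad \|\beta\|=1 .
\end{equation}
In particular $K\preceq I$. Let $A(\bU)=(K_{\bU\bU})^{-1}$, and let $w(\bU)$ be the vector
$A(\bU)\beta_{\bU}$ extended by zeros outside $\bU$. Appendix B gives
$r(\bU)=\beta^\top w(\bU)=w(\bU)^\top Kw(\bU)$ and, for $i\notin\bU$ and $\bU'=\bU\cup\{i\}$,
\begin{gather}
r(\bU')-r(\bU)=\frac{w_i(\bU')^2}{A_{ii}(\bU')}\ \ge\ \frac{\bigl(\beta-Kw(\bU)\bigr)_i^2}{K_{ii}},
\label{eq:summand}\\
A_{ii}(\bU')=\min\{z^\top\Sigma z:\ z_i=1,\ z_{\bU}=0\}\ \le\ \Sigma_{ii} .\label{eq:Aii}
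\end{gather}

\subsection{Shapley Value Summands at Different Model Sizes}\label{sec:summands}

Suppose that omission at rate $s$ loses much variance although the members have small summands. The
first lemma records this in a vector supported on $\bM$. The second lemma uses such a vector to show
that variance is already lost at a smaller rate.

\begin{lemma}\label{lem:vector}
For each $s\in(0,1]$ there is a vector $a$ supported on $\bM$ with
$$
a^\top\beta=\frac{R(s)}{s},\qquad \|a\|^2\le v f(s),\qquad \sum_i a_i^2K_{ii}\le(1+\kappa s)f(s).
$$
Moreover, $1\le R(s)/s\le\sqrt{vf(s)}$.
\end{lemma}

\begin{proof}
For $i\in\bM$ let $a_i=\E\, w_i(\bU_s\cup\{i\})$. The event $i\in\bU_s$ is independent of
$\bU_s\cup\{i\}$, so $\E\,w_i(\bU_s)=sa_i$. Thus $R(s)=s\,a^\top\beta$. By the Cauchy--Schwarz
inequality and \eqref{eq:summand},
$$
a_i^2\le f_i(s)\;\E A_{ii}(\bU_s\cup\{i\}).
$$
Together with \eqref{eq:Aii}, this gives the bound on $\|a\|^2$. For the third claim it suffices to
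show that $\E A_{ii}(\bU_s\cup\{i\})\le(1+\kappa s)/K_{ii}$.

Let $x$ be the $i$th column of $K$ divided by $K_{ii}$. Let $x'$ agree with $x$ on $\bU_s-\{i\}$ and
vanish elsewhere. Then $x-x'$ is feasible in \eqref{eq:Aii}. The only nonzero entry of $\Sigma x$ is
the $i$th, which equals $1/K_{ii}$. Hence $x^\top\Sigma x=1/K_{ii}$ and $x'^\top\Sigma x=0$, and
$$
\E A_{ii}(\bU_s\cup\{i\})\le\frac1{K_{ii}}+\kappa\,\E\|x'\|^2
\le\frac1{K_{ii}}+\kappa s\,\frac{(K^2)_{ii}}{K_{ii}^2}\le\frac{1+\kappa s}{K_{ii}},
$$
where we used $K^2\preceq K$.

Finally, $K\preceq I$ gives $r(\bU)\ge\|\beta_{\bU}\|^2$, so $R(s)\ge s$. Also
$R(s)/s=a^\top\beta\le\|a\|$.
\end{proof}

\begin{lemma}\label{lem:earlier}
Let $a$ be supported on $\bM$ with $a^\top\beta>0$, and let $\tau\in(0,1]$. Then
$$
\tau\ge\frac{4\Psi\sum_i a_i^2K_{ii}}{(a^\top\beta)^2}
\qquad\text{implies}\qquad
R(\tau)\ge\frac{(a^\top\beta)^2}{4\|a\|^2}.
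$$
\end{lemma}

\begin{proof}
Suppose the conclusion fails. Fix $s\le\tau$ and write $w=w(\bU_s)$. Then
$$
|\E\,a^\top Kw|\le\sqrt{a^\top Ka}\;\E\sqrt{w^\top Kw}\le\|a\|\sqrt{R(\tau)}<\tfrac12a^\top\beta .
$$
The vector $\beta-Kw$ vanishes on $\bU_s$. By the Cauchy--Schwarz inequality and \eqref{eq:summand},
$$
\tfrac14(a^\top\beta)^2<\bigl(\E\,a^\top(\beta-Kw)\bigr)^2
\le\Bigl(\sum_i a_i^2K_{ii}\Bigr)\,\E\sum_{i\in\bM}\frac{(\beta-Kw)_i^2}{K_{ii}}
\le\Bigl(\sum_i a_i^2K_{ii}\Bigr) f(s).
$$
Thus $f(s)>\Psi/\tau$ on $[0,\tau]$, which contradicts $\int_0^1f=\Psi$.
\end{proof}

Lemma~\ref{lem:vector} shows that $\Psi\ge1/\kappa>0$. Applying the two lemmas in succession takes us
from the rate $y/\kappa$ to the rate $y^\mu/\kappa$, and this step preserves a power law with exponent
$\alpha$.

\begin{lemma}\label{lem:power}
If $1\le y\le\kappa/2$, then $R(y/\kappa)\le16\,\Psi\,y^{\alpha}$.
\end{lemma}

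\begin{proof}
Let $Q$ be the maximum of $R(y/\kappa)/(\Psi y^\alpha)$ on $[1,\kappa/2]$, and let $y$ attain it.
Suppose $Q>16$. Put $\sigma=y/\kappa\le1/2$. There is an $s\in[\sigma,2\sigma]$ with
$f(s)\le\Psi/\sigma$. The vector that Lemma~\ref{lem:vector} provides at this $s$ satisfies
$$
a^\top\beta\ge\frac{Q\Psi y^\alpha}{2\sigma},\qquad
\|a\|^2\le\frac{\kappa\Psi}{\sigma},\qquad
\sum_i a_i^2K_{ii}\le\frac{3y\Psi}{\sigma}.
$$
Therefore
$$
\frac{4\Psi\sum_i a_i^2K_{ii}}{(a^\top\beta)^2}\le\frac{48\,y^{2-2\alpha}}{Q^2\kappa}\le\frac{y^\mu}{\kappa}.
$$
Lemma~\ref{lem:earlier} and \eqref{eq:exponents} now give
$$
R(y^\mu/\kappa)\ge\frac{Q^2}{16}\,\Psi\,y^{2\alpha-1}=\frac{Q^2}{16}\,\Psi\,(y^\mu)^\alpha .
$$
Since $1\le y^\mu\le y$, the definition of $Q$ forces $Q\ge Q^2/16$. This contradicts $Q>16$.
\end{proof}

\subsection{Shapley Value of the Markov Boundary: Lower Bounds}\label{sec:bounds}

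We now pass from the summands to the Shapley values.

\begin{theorem}\label{thm:bounds}
In every linear Gaussian prediction problem,
$$
\max_j\phi_j\le 8\,\kappa^{1/\sqrt2}\,\phi_{\bM}
\qquad\text{and}\qquad
\phi_{\bM}\ge\frac{m(\bV)}{36\,\kappa^{1/\sqrt2+1/4}} .
$$
\end{theorem}

\begin{proof}
Assume \eqref{eq:normal}. We first show that
\begin{equation}\label{eq:core}
\Psi\ge\kappa^{1-\sqrt2}/64 .
\end{equation}
We may suppose that $\Psi<1/64$, and hence that $\kappa>64$. Then $y=\max\{1,4\kappa\Psi\}$ lies in
$[1,\kappa/2]$. Lemma~\ref{lem:earlier} with $a=\beta$ gives $R(y/\kappa)\ge1/4$, so
Lemma~\ref{lem:power} gives $1\le64\Psi y^\alpha$. This excludes $y=1$. Hence
$$
1\le64\Psi(4\kappa\Psi)^\alpha\le(64\Psi)^{1+\alpha}\kappa^\alpha .
$$
Since $\alpha/(1+\alpha)=\sqrt2-1$, this is \eqref{eq:core}.

\emph{The first inequality.} For every predictor $j$ we have
$s f_j(s)\le s\,\E\,r(\bU_s\cup\{j\})\le R(s)$. By Lemma~\ref{lem:vector},
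$$
\psi_j\le\int_0^1\sqrt{\kappa f(s)}\,ds\le\sqrt{\kappa\Psi}.
$$
Thus $\psi_j/\Psi\le\sqrt{\kappa/\Psi}\le8\kappa^{1/\sqrt2}$, and we apply \eqref{eq:dual}.

\emph{The second inequality.} Let $\rho=r(\bV)=\beta^\top\Sigma\beta$ and $c=\Sigma\beta$, so that
$\|c\|^2\le\kappa\rho$. Put $t=\sqrt v/(5\kappa)$ and $\bS=\bV-\bU_{1-t}$. The variance explained by
$\bS$ is
$$
g=\rho-r(\bU_{1-t})=c_{\bS}^\top x,\qquad\text{where } x=(\Sigma_{\bS\bS})^{-1}c_{\bS}.
$$
Note that $\|x\|^2\le x^\top\Sigma_{\bS\bS}\,x=g$. Write $H=\Sigma-vI$. Multiplying
$vx=c_{\bS}-H_{\bS\bS}\,x$ by $c_{\bS}^\top$ gives
$$
vg\le\|c_{\bS}\|^2+\sqrt g\,\|H_{\bS\bS}\,c_{\bS}\|
\le\|c_{\bS}\|^2+\frac{vg}{2}+\frac{\|H_{\bS\bS}\,c_{\bS}\|^2}{2v}.
$$
The matrix $H$ has zero diagonal, $\|H\|\le\kappa$, and $(H^2)_{ll}=(\Sigma^2)_{ll}-v^2\le\kappa v$.
Therefore
$$
\E\|H_{\bS\bS}\,c_{\bS}\|^2=t^3\|Hc\|^2+t^2(1-t)\sum_l c_l^2(H^2)_{ll}\le(t^3\kappa^2+t^2\kappa v)\|c\|^2 .
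$$
Since $\E\|c_{\bS}\|^2=t\|c\|^2$, we obtain
$$
\E\,g\le\kappa\rho\Bigl(\frac{2t}{v}+\frac{t^3\kappa^2}{v^2}+\frac{t^2\kappa}{v}\Bigr)
\le\rho\Bigl(\frac25+\frac1{125}+\frac1{25}\Bigr)<\frac\rho2 .
$$
So $R(s)\ge\rho/2$ on $[1-t,1]$, and Lemma~\ref{lem:vector} gives $f(s)\ge\rho^2/(4v)$ there. It
follows that $\Psi\ge t\rho^2/(4v)\ge\rho^2/(20\kappa^{3/2})$. Multiplying by \eqref{eq:core} yields
$\Psi^2\ge\rho^2\kappa^{-1/2-\sqrt2}/1280$. Take square roots and apply \eqref{eq:dual}.
\end{proof}

Theorem~\ref{thm:bounds} does not require faithfulness. The $R^2$ of a least squares fit depends only
on covariances, so the theorem also holds for least squares on non-Gaussian data with nonsingular
covariance, with $\bM$ read as the set of nonzero coefficients.

\subsection{Extremal Networks: Implications for Prediction and Causation}

The next theorem shows that only the constants in Theorem~\ref{thm:bounds} can be improved.

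\begin{theorem}\label{thm:example}
There is an absolute constant $C$ with the following property. For every sufficiently large
$\kappa_0$, there are a faithful linear Gaussian Bayesian network with $\kappa\le\kappa_0$ and a
predictor $X\notin\bM$ such that
$$
\phi_X\ge C^{-1}\kappa_0^{1/\sqrt2}\,\phi_{\bM}
\qquad\text{and}\qquad
\phi_{\bM}\le\frac{C\,m(\bV)}{\kappa_0^{1/\sqrt2+1/4}} .
$$
The members of $\bM$ are the direct causes of $T$. The network can be chosen so that $X$ is an
indirect cause of $T$, or so that $X$ is neither a cause nor an effect of $T$.
\end{theorem}

We describe the idea before the proof. If $\xi$ is a Gaussian vector with covariance $K$, then
$r(\bU)$ is the precision with which an unknown scalar $x$ can be estimated from the measurements
$x\beta_i+\xi_i$, $i\in\bU$. Only members carry the signal. We give the members shared noise terms,
which redundant variables remove one after another as $s$ grows. At each stage enough members are
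present that no single one matters, so the redundant variables receive the credit. Stronger members are
concealed by private noise until weaker ones have supplied almost the same information.

\medskip
\begin{proof}
The construction has a large real parameter $\lambda$ and an integer parameter $N$, which is taken
large after $\lambda$ is fixed. The notation $\lesssim$ hides absolute constants. Constants in
$O_\lambda(\cdot)$ may depend on $\lambda$, but not on $N$ or $s$. We do not impose \eqref{eq:normal}.

\medskip\noindent\emph{Step 1: The scales.}
Let $J$ be the largest integer with $\lambda^{\mu^{J+1}}\ge2$. Define
$$
y_j=\lambda^{\mu^{J-j}},\quad b_{j+1}=2^{j-J}y_j^\alpha\quad(-1\le j\le J),
\qquad D_j=\lceil2\lambda/y_j\rceil\quad(0\le j\le J).
$$
Then $y_{j-1}=y_j^\mu$, $2\le y_{-1}\le y_0<8$, $b_{j+1}\ge2b_j$, and
$2\le 2\lambda/y_j\le D_j\le3\lambda/y_j$. At the top scale,
$$
D_J=2,\qquad b_J=\tfrac12\lambda^{2\alpha-1},\qquad b_{J+1}=\lambda^\alpha .
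$$
By \eqref{eq:exponents}, for $0\le j\le J$,
\begin{equation}\label{eq:scales}
\frac{b_j\,y_{j-1}}{y_j}=2^{j-1-J},\qquad \frac{b_{j+1}^2}{b_j\,y_j}=2^{j+1-J}.
\end{equation}

\medskip\noindent\emph{Step 2: The distribution.}
We specify $\beta$ and an auxiliary Gaussian vector $\xi$ with one coordinate per predictor. We then
let $K$ be the covariance matrix of $\xi$, draw $V\sim\mathcal N(0,K^{-1})$, and set
$T=\beta^\top V+\mathcal N(0,1)$. All the basic random variables introduced below are independent, and
each scalar $\eta_i$ is $\mathcal N(0,1/\lambda)$.

An \emph{$(L,D)$-lock} has $L$ standard normal \emph{pins} $Z_1,\dots,Z_L$. As in additive secret
sharing, its \emph{value} is $Z_1+\dots+Z_L$. For each pin $Z_a$ we create $D$ predictors $i$, called
its \emph{keys}, with
$$
\beta_i=0,\qquad \xi_i=Z_a/\sqrt D+\eta_i .
$$

For each level $j=0,\dots,J$, create a $(5,D_j)$-lock with value $h_j$, called \emph{main lock $j$}.
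Let $h_{J+1}$ be one more standard normal variable. Level $j$ also has $N$ members. Each such member
$i$ has its own \emph{private} $(3,D_j)$-lock with value $h^{(i)}$, and
$$
\beta_i=\sqrt{\frac{b_j}{N}},\qquad
\xi_i=\sqrt{\frac{b_j}{N}}\;\sum_{l=j}^{J+1}\frac{h_l}{\sqrt{b_l}}+\frac{h^{(i)}}{\sqrt{D_j}}+\eta_i .
$$

Finally we add a block $\bW$ of $2N$ redundant predictors, which is needed only for the second
inequality. Let $\Gamma$ be the covariance matrix of the vector $P=(P_a,P'_a)_{a=1}^N$, indexed by
$\bW$, where
$$
P_a=\sqrt{\lambda/N}\,Y_0+\sqrt\lambda\,Y_a+\zeta_a,\qquad P'_a=\sqrt\lambda\,Y_a+\zeta'_a,
$$
and $Y_0,Y_a,\zeta_a,\zeta'_a$ are standard normal. Define $\gamma$ by
$\gamma^\top P=\lambda^{-3/8}N^{-1/2}\sum_a(P_a-P'_a)$. Set
$$
\beta_{\bW}=0,\qquad \xi_{\bW}=\gamma\,h_{J+1}+\mathcal N(0,\Gamma^{-1}).
$$

\medskip\noindent\emph{Step 3: The condition number.}
We have $K=K_0+BB^\top$. Here $K_0$ is block diagonal with blocks $I/\lambda$ and $\Gamma^{-1}$, and
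$B$ holds the coefficients of $\xi$ on the pins and on $h_{J+1}$. Since
$I\preceq\Gamma\preceq(1+3\lambda)I$, we have $I/(4\lambda)\preceq K_0\preceq I$.

The matrix $B$ is a sum of four parts. The rows of the keys form a matrix of norm $1$. The
coefficients of members on private pins form one of norm at most $\sqrt3$. The rows of $\bW$ form one
of norm $\|\gamma\|\le\sqrt2$. The remaining coefficients of the members have norm at most $\sqrt5$
times that of the triangular matrix $(\sqrt{b_j/b_l})_{l\ge j}$, whose norm is at most
$\sum_{k\ge0}2^{-k/2}$. Hence $\|B\|\lesssim1$, and the eigenvalues of $\Sigma=K^{-1}$ lie between a
positive absolute constant and $4\lambda$.

Next we show that $\Sigma_{ii}\gtrsim\lambda$ for every $i$ when $N$ is large. Recall that
$1/\Sigma_{ii}$ is the variance of $\xi_i$ given the other coordinates of $\xi$.
\begin{itemize}
\item A key is predicted by another key of the same pin with error variance $2/\lambda$.
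\item Each pin is predicted by $D^{-1/2}$ times the sum of its keys. The errors are independent and
have variance $1/\lambda$. So a member is predicted with error variance at most
$(1+\|B\|^2)/\lambda+1/N$, where the last term accounts for $h_{J+1}$.
\item For $i\in\bW$, the Sherman--Morrison formula gives
$\Sigma_{ii}\ge((K_{\bW\bW})^{-1})_{ii}\ge\Gamma_{ii}-(\Gamma\gamma)_i^2$. Here $\Gamma_{ii}\ge\lambda$,
and $(\Gamma\gamma)_i$, the covariance of a coordinate of $P$ with $\gamma^\top P$, is
$O_\lambda(N^{-1/2})$.
\end{itemize}
The variances of the predictors therefore agree up to an absolute factor, and $\kappa\lesssim\lambda$.

\medskip\noindent\emph{Step 4: The omission game.}
Fix $\bU$. For an $(L,D)$-lock, let $d_a$ be the number of keys of pin $a$ that lie in $\bU$, and put
$\omega=\sum_{a=1}^L(1+\lambda d_a/D)^{-1}$. Call the lock \emph{open} if every $d_a\ge1$, and
\emph{closed} otherwise. Then
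\begin{equation}\label{eq:lock}
\omega\ge1\ \text{ if it is closed},\qquad
\omega\le\frac D\lambda\sum_a\frac1{d_a}\le\frac{LD}{\lambda}\ \text{ if it is open}.
\end{equation}
Write $\omega_j$ for main lock $j$ and $\omega^{(i)}$ for the private lock of member $i$. Let
$q=\Var(\gamma^\top P\mid P_{\bW-\bU})$, and define
$$
\nu_j=\frac{\omega_j}{b_j}\quad(j\le J),\qquad
\nu_{J+1}=\frac1{b_{J+1}(1+q)},\qquad
p_j=\sum_{i}\frac{b_j/N}{1/\lambda+\omega^{(i)}/D_j},
$$
where the sum runs over the members of level $j$ that lie in $\bU$. We claim that
\begin{equation}\label{eq:F}
r(\bU)=F(p,\nu):=\min_{e_0,\dots,e_{J+1}}\Bigl\{\sum_{j=0}^Jp_j\Bigl(1-\sum_{l=j}^{J+1}e_l\Bigr)^2
+\sum_{l=0}^{J+1}\frac{e_l^2}{\nu_l}\Bigr\}.
\end{equation}
Apply the variational formula \eqref{eq:woodbury}, in which the pins and $h_{J+1}$ become
optimization variables. A pin $z_a$ and its keys cost $z_a^2(1+\lambda d_a/D)$. So the least cost of
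giving a lock the value $h$ is $h^2/\omega$. The variable $h_{J+1}$ and the block $\bW$ cost
$h_{J+1}^2(1+q)$. Put $e_l=h_l/\sqrt{b_l}$. A member $i\in\bU$ of level $j$ and its private lock cost
$$
\min_h\Bigl\{\lambda\Bigl(\beta_i\Bigl(1-\sum_{l\ge j}e_l\Bigr)-\frac h{\sqrt{D_j}}\Bigr)^2+\frac{h^2}{\omega^{(i)}}\Bigr\}
=\frac{\beta_i^2\,(1-\sum_{l\ge j}e_l)^2}{1/\lambda+\omega^{(i)}/D_j}.
$$
The private locks of the other members cost nothing at the minimum. This proves \eqref{eq:F}.

Let $g_l=1/(\nu_l+\dots+\nu_{J+1})$. For $0\le l\le J+1$ and $0\le j\le J$,
\begin{equation}\label{eq:sandwich}
F(p,\nu)\le g_l+\sum_{k>l}p_k,\qquad F(p,\nu)\ge\frac1{1/p_j+\nu_j+1/g_{j+1}} .
\end{equation}
For the first bound, take $e_k=g_l\nu_k$ for $k\ge l$ and $e_k=0$ otherwise. For the second, drop the
terms $p_k(\cdots)^2$ with $k\ne j$ and minimize.

The function $F$ is smooth for $p\ge0$ and $\nu>0$. As a minimum of affine functions it is concave in
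$p$, and $F(0,\nu)=0$. Write $\Delta(p,\nu)=\sum_jp_j\,\partial F/\partial p_j$. Concavity and the
choice $e=0$ give
\begin{equation}\label{eq:delta0}
\Delta(p,\nu)\le F(p,\nu)\le\sum_jp_j .
\end{equation}
Concavity also gives $\Delta(p,\nu)\le2[F(p,\nu)-F(p/2,\nu)]$. Using \eqref{eq:sandwich} with $j=l-1$
and the inequality $(x+1/g)^{-1}\ge g-g^2x$, we get, for $1\le l\le J+1$,
\begin{equation}\label{eq:delta}
\Delta(p,\nu)\le2\sum_{j>l}p_j+2g_l^2\Bigl(\nu_{l-1}+\frac2{p_{l-1}}\Bigr).
\end{equation}

\medskip\noindent\emph{Step 5: The Markov boundary has bounded Shapley value.}
Let $\bU=\bU_s$ with $0<s<1$. Put $u_j=D_js$ and $\theta_j=\min\{1,u_j\}$. A pin at level $j$ has a key
in $\bU$ with probability $1-(1-s)^{D_j}$, which lies in $[\theta_j/2,\theta_j]$. The mean
$\bar p_j=\E\,p_j$ does not depend on $N$, and \eqref{eq:lock} gives
\begin{equation}\label{eq:pbar}
\tfrac1{32}\,b_j\lambda s\,\theta_j^3\ \le\ \bar p_j\ \le\ b_js\,\min\{\lambda,\ D_j+\lambda\theta_j^3\}.
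\end{equation}

Removing a member from $\bU$ deletes its term, of size at most $\lambda b_j/N$, from $p_j$. It changes
nothing else in \eqref{eq:F}. The pair $(p,\nu)$ ranges over a compact box that does not depend on $N$
and on which $F$ is smooth. By Taylor's theorem,
$$
sf(s)=\E\sum_{i\in\bM\cap\bU}\bigl[r(\bU)-r(\bU-\{i\})\bigr]=\E\,\Delta(p,\nu)+O_\lambda(s/N).
$$
With \eqref{eq:delta0} and \eqref{eq:pbar}, this shows that $f(s)=O_\lambda(1)$. Each $p_j$ is a sum of
$N$ independent terms, so $\Var(p_j)=O_\lambda(1/N)$. Since $\Delta$ is Lipschitz on the box,
$$
sf(s)=\E\,\Delta(\bar p,\nu)+O_\lambda(N^{-1/2}).
$$

We also need to control $q$. Always $q\le\Var(\gamma^\top P)=\lambda^{-3/4}(\lambda+2)$. Suppose that
$n_0\ge1$ of the pairs $(P_a,P'_a)$ lie entirely outside $\bU$. Predict $\gamma^\top P$ by
$\lambda^{-3/8}\sqrt N$ times the average of $P_a-P'_a$ over these pairs. The error variance is
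$2\lambda^{-3/4}(N/n_0-1)$, and this bounds $q$. Since $n_0/N\to(1-s)^2$ in probability,
$$
\limsup_{N\to\infty}\E(1+q)^2\le\chi_J(s):=\Bigl(1+\lambda^{-3/4}\min\Bigl\{3\lambda,\frac2{(1-s)^2}\Bigr\}\Bigr)^2 .
$$
Splitting the integral at $1-s=\lambda^{-1/2}$ shows that $\int_0^1\chi_J\le2+2(9+4/3)$. Put
$\chi_j=1$ for $j<J$.

Now let $l$ be the index of the first closed main lock, with $l=J+1$ if all are open. Bound
$\Delta(\bar p,\nu)$ by \eqref{eq:delta0} if $l=0$, and by \eqref{eq:delta} otherwise. In the second
case main lock $l-1$ is open. Also $g_l\le b_l$ if $l\le J$, and $g_{J+1}=b_{J+1}(1+q)$, where $q$ is
independent of the locks. Main lock $k$ is closed with probability at most $5\exp(-sD_k)$. Since $f$
is uniformly bounded, the reverse Fatou lemma gives
$\limsup_{N\to\infty}\Psi\lesssim I_1+I_2+I_3$, where
\begin{gather*}
I_1=\int_0^1\exp(-sD_0)\,\bar p_0\,\frac{ds}s,\qquad
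I_2=\sum_{0\le k<j\le J}\int_0^1\exp(-sD_k)\,\bar p_j\,\frac{ds}s,\\
I_3=\sum_{j=0}^Jb_{j+1}^2\int_0^1\chi_j(s)\,
\E\Bigl[\mathbf 1\{\text{main lock $j$ is open}\}\Bigl(\nu_j+\frac2{\bar p_j}\Bigr)\Bigr]\frac{ds}s .
\end{gather*}

By \eqref{eq:pbar}, $I_1\le b_0\lambda/D_0\le b_0y_0\lesssim1$.

Again by \eqref{eq:pbar}, the $(k,j)$ term of $I_2$ is at most
$$
b_j\Bigl(\frac{D_j}{D_k}+\frac{6\lambda D_j^3}{D_k^4}\Bigr)
\lesssim\frac{b_jy_k}{y_j}\Bigl(1+\frac{y_k^3}{y_j^2}\Bigr)\le\frac{2b_jy_k}{y_j},
$$
because $y_k\le y_j^\mu$ and $3\mu<2$. Consecutive scales have ratio at least $2^{1-\mu}$, so
$\sum_{k<j}y_k\lesssim y_{j-1}$. The first identity in \eqref{eq:scales} gives
$I_2\lesssim\sum_j2^{j-1-J}\le1$.

For $I_3$, a binomial variable $d$ with parameters $(D_j,s)$ satisfies
$$
\E\bigl[\mathbf 1\{d\ge1\}/d\bigr]\le\min\Bigl\{\E\,d,\ \E\frac2{d+1}\Bigr\}\le2\min\{u_j,1/u_j\}.
$$
Main lock $j$ is open with probability at most $\theta_j^5$. By \eqref{eq:lock} and \eqref{eq:pbar},
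the expectation in $I_3$ is at most
$$
\frac{10D_j}{\lambda b_j}\min\{u_j,1/u_j\}+\frac{64\,\theta_j^2}{b_j\lambda s}
=\frac{74D_j}{\lambda b_j}\min\{u_j,1/u_j\}\lesssim\frac{\min\{u_j,1/u_j\}}{b_jy_j}.
$$
For $j<J$ we use $\int_0^\infty\min\{u,1/u\}\,du/u=2$. For $j=J$ we use $u_J/s=2$ and
$\int_0^1\chi_J\lesssim1$. The second identity in \eqref{eq:scales} gives
$I_3\lesssim\sum_j2^{j+1-J}\le4$. We conclude that $\Psi\lesssim1$ for large $N$.

\medskip\noindent\emph{Step 6: One key has large Shapley value.}
Let $X$ be one of the ten keys of main lock $J$, and let $s\in[1/2,3/4]$. Consider the event that the
other key of the same pin is not in $\bU_s$, the remaining eight keys are in $\bU_s$, and
$p_J\ge\bar p_J/2$. By independence and Chebyshev's inequality, its probability is at least $2^{-11}$
for large $N$, uniformly in $s$. On this event \eqref{eq:pbar} gives
$p_J\gtrsim\lambda b_J=\lambda^{2\alpha}/2$. Main lock $J$ is closed without $X$ and open with $X$. By
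\eqref{eq:lock} and \eqref{eq:sandwich}, for large $\lambda$,
$$
r(\bU_s-\{X\})\le b_J=\tfrac12\lambda^{2\alpha-1},\qquad
r(\bU_s\cup\{X\})\ge\Bigl(\frac1{p_J}+\frac{10}{\lambda b_J}+\lambda^{-\alpha}\Bigr)^{-1}\ge\tfrac12\lambda^\alpha .
$$
All summands are nonnegative and $2\alpha-1<\alpha$, so $\psi_X\gtrsim\lambda^\alpha$.

For $\bU=\bV$ every lock is open and $q\ge\lambda^{1/4}$. Thus $1/p_J+\nu_J\lesssim\lambda^{-2\alpha}$
and $\nu_{J+1}\le\lambda^{-\alpha-1/4}$. By \eqref{eq:sandwich}, $r(\bV)\gtrsim\lambda^{\alpha+1/4}$.
Combining these estimates with Steps 3 and 5 and with \eqref{eq:dual}, we have
\begin{equation}\label{eq:final}
\kappa\lesssim\lambda,\qquad \phi_X/\phi_{\bM}\gtrsim\lambda^\alpha,\qquad
\phi_{\bM}/m(\bV)\lesssim\lambda^{-\alpha-1/4}.
\end{equation}

\medskip\noindent\emph{Step 7: A faithful network.}
Order the predictors in any way. Let $G$ have an edge from each predictor to every later one, and an
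edge from each member to $T$. Our distribution is a linear Gaussian network on $G$. By
Theorem~\ref{thm:generic}, an arbitrarily small change of its parameters makes it faithful to $G$. The
Markov boundary is still $\bM$. The three quantities in \eqref{eq:final} are continuous in the
parameters, so the estimates persist. If the redundant predictors come first in the order, $X$ is an
indirect cause of $T$. If they come last, $X$ is neither an ancestor nor a descendant of $T$. Taking
$\lambda$ to be a small absolute constant times $\kappa_0$ completes the proof.
\end{proof}

For prediction, Theorem~\ref{thm:example} says that variables holding all but a fraction of order
$\kappa_0^{-1/\sqrt2-1/4}$ of the Shapley value may be removable together at no cost in $R^2$. For
causation, a variable with no directed path to or from $T$ can outweigh all direct causes combined by a
factor of order $\kappa_0^{1/\sqrt2}$. By Theorem~\ref{thm:bounds}, neither failure can be worse, apart
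from a constant factor.

\section{Discussion and Conclusion}

We have determined, for linear Gaussian networks and $R^2$, how far the phenomenon found by
\citet{ma2020} can go. The main conclusions are:
\begin{itemize}
\item Collinearity alone limits the effect. The bounds do not depend on the graph, the number of
predictors, or the size of the Markov boundary.
\item The largest possible ratio between the Shapley value of one redundant variable and that of the
whole Markov boundary has order $\kappa^{1/\sqrt2}$.
\item The smallest possible share of the Markov boundary has order $\kappa^{-1/\sqrt2-1/4}$.
\item Assuming faithfulness improves neither exponent.
\end{itemize}

These are worst-case statements about population values. They concern the boundary's total and give no
guarantee for a particular member. Our extremal networks are dense and have many predictors, and we
have not optimized the constants. Several questions remain. How many predictors are needed to reach
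the ratio $\kappa^{1/\sqrt2}$? Does the exponent fall when the graph has bounded degree? What should
replace $\kappa$ for discrete networks and other performance metrics?

\appendix

\section*{Appendix A: Linear Gaussian Bayesian Networks}

In a linear Gaussian network on a directed acyclic graph $G$, each variable is a linear function of its
parents plus an independent Gaussian error of positive variance. The network is \emph{faithful} if its
conditional independences are exactly those entailed by $G$. In the causal reading, parents are direct
causes and other ancestors are indirect causes. By successive regression, every centered nonsingular
Gaussian distribution is such a network on any complete acyclic graph.

\begin{theorem}\label{thm:generic}
For a fixed $G$, the edge coefficients and error variances that give an unfaithful distribution form a
set of Lebesgue measure zero \citep[Theorem 3.2]{spirtes2000}.
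\end{theorem}

A \emph{Markov boundary} of $T$ is a minimal set $\bS$ such that $T$ is independent of $\bV-\bS$ given
$\bS$. In our setting this independence holds exactly when $r(\bV-\bS)=0$, that is, when
$\beta_{\bV-\bS}=0$. So the unique Markov boundary is the support of $\beta$.

\section*{Appendix B: Matrix Identities}

The conditional covariance of $V_{\bU}$ given the other predictors is $A(\bU)=(K_{\bU\bU})^{-1}$. This
gives the formulas for $r(\bU)$. It also gives \eqref{eq:Aii}, because a Gaussian conditional variance
is the least error variance of a linear prediction.

For $i\notin\bU$ and $\bU'=\bU\cup\{i\}$, put $\delta=(\beta-Kw(\bU))_i$. Block inversion gives
\begin{gather*}
1/A_{ii}(\bU')=K_{ii}-K_{i\bU}(K_{\bU\bU})^{-1}K_{\bU i}\le K_{ii},\\
w_i(\bU')=A_{ii}(\bU')\,\delta,\qquad r(\bU')-r(\bU)=A_{ii}(\bU')\,\delta^2 .
\end{gather*}
These imply \eqref{eq:summand}.

If $K=K_0+BB^\top$ with $K_0$ positive definite, completing the square and using the Woodbury identity
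gives
\begin{equation}\label{eq:woodbury}
r(\bU)=\min_z\Bigl\{\|z\|^2+(\beta-Bz)_{\bU}^\top\bigl((K_0)_{\bU\bU}\bigr)^{-1}(\beta-Bz)_{\bU}\Bigr\}.
\end{equation}

\section*{Appendix C: The Bound from the Submodularity Ratio}

This appendix is used only for comparison. \citet{das2011} prove that, for disjoint sets $\bS$ and
$\bS'$,
$$
\sum_{i\in\bS'}\bigl[m(\bS\cup\{i\})-m(\bS)\bigr]\ge\lambda_{\min}\bigl[m(\bS\cup\bS')-m(\bS)\bigr],
$$
where $\lambda_{\min}\ge1/\kappa$ is the least eigenvalue of the predictors' correlation matrix. Take
$\bS=\bV-\bU_s$ and $\bS'=\bM-\bS$. Then $m(\bS\cup\bS')=m(\bV)\ge m(\bS\cup\{j\})$ for every $j$.
Taking expectations gives $f(s)\ge f_j(s)/\kappa$, and integrating gives $\phi_j\le\kappa\,\phi_{\bM}$.

\end{document}
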